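\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\av}{\operatorname{av}_S}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Private Stochastic Optimization, Saddle Points and Variational Inequalities: Optimal Rates without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex losses, convex-concave saddle point problems and monotone variational inequalities can be solved under $(\epsilon,\delta)$-differential privacy (DP) at the rate $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$, where $n$ is the sample size and $d$ the dimension. Without convexity, the general-purpose guarantee has privacy term $\frac{d}{n\epsilon}$. We show that smooth generalized linear problems attain the convex rate with no convexity or monotonicity. We first study losses that apply an arbitrary Lipschitz and smooth function to $r$ linear predictions. Here $r=1$ gives generalized linear models and $r=d$ gives all smooth losses. Over any compact feasible set, we obtain excess risk $\tilde O\big(\sqrt{r/n}+\frac{r+\sqrt d}{n\epsilon}\big)$ with respect to the \emph{global} minimum. This is optimal up to logarithmic factors, for every $r$, once $n\epsilon\ge\sqrt{rd}$. Thus nonconvexity increases the privacy term only when $r$ exceeds $\sqrt d$. We also obtain the optimal stationarity rate for nonconvex generalized linear models on bounded domains. For smooth norm-bounded deep networks, we obtain a global guarantee whose privacy term grows as the square root of the width. We then treat non-monotone variational inequalities and nonconvex-nonconcave saddle point problems whose operator is generalized linear and has a Lipschitz Jacobian, and obtain the optimal first-order gap $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$. All upper bounds come from one new algorithm, which privately selects a separate Taylor expansion point for every possible record. Our results concern sample complexity, and the algorithm is not computationally efficient.
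\end{abstract}

\section{Introduction}
Let $S$ consist of $n$ independent records from an unknown distribution $\cD$. Many learning tasks ask for an approximate solution of
\begin{equation}\label{eq:problems}
\min_{z\in\cZ}\Big\{F_\cD(z):=\E_{x\sim\cD}[f(z;x)]\Big\}
\qquad\text{or}\qquad
\min_{w}\max_{\theta}\ \E_{x\sim\cD}[f(w,\theta;x)].
\end{equation}
The second is a stochastic saddle point problem (SSP). The first-order conditions of both are stochastic variational inequalities (SVIs). In an SVI one is given an operator $G_\cD(z)=\E_{x\sim\cD}[g(z;x)]$ and seeks $z^*\in\cZ$ such that
\begin{equation}\label{eq:svi}
\ip{G_\cD(z^*)}{z^*-z}\le0\qquad\text{for all }z\in\cZ.
\end{equation}

When the records are sensitive, one asks that the solution be differentially private. For convex losses the optimal rate is $\tilde\Theta\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$ \cite{BST14,BFTT19}. Bassily, Guzm\'an and Menart \cite{BGM23,BGM24} extended this rate to convex-concave SSPs and monotone SVIs. Their analysis rests on the stability of regularized solutions, which is a consequence of monotonicity.

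Simple models already violate this assumption. Examples are a sigmoid unit with squared loss, robust regression with a bounded loss, and nonlinear instrumental variable regression. For such problems one can use the exponential mechanism \cite{MT07}, at a privacy cost of $\tilde O(\frac d{n\epsilon})$. For minimization one can instead settle for a stationary point, at the rate $\tilde O\big((\frac{\sqrt d}{n\epsilon})^{2/3}\big)$ \cite{ABG23}. Both are polynomially worse than the convex rate. We ask when this loss is necessary. For global minimization of smooth losses, the answer is governed by the number of predictions that the model makes on one record.

\subsection{Contributions}
Our first results concern \emph{multi-index losses} $f(Z;x)=\ell(Za;x)$. Here $Z$ is an $r\times m$ matrix with $d=rm$ entries, $a$ is the feature vector of the record, and $\ell$ is Lipschitz and smooth. Neither $\ell$ nor the feasible set needs to be convex, and we assume nothing about $\cD$. We give a DP algorithm that returns a feasible point with excess population risk
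\begin{equation}\label{eq:mainrate}
\tilde O\Big(\sqrt{\frac rn}+\frac{r+\sqrt d}{n\epsilon}\Big).
\end{equation}
The excess empirical risk is bounded by the second term alone. We prove a matching lower bound for the population risk whenever $n\epsilon\ge\sqrt{d\min\{r,m\}}$. For generalized linear models (GLMs), where $r=1$, this is the entire nontrivial range, and \eqref{eq:mainrate} is the convex rate. To our knowledge, that rate was not known for nonconvex GLMs even if one asks only for a stationary point. We prove it for stationarity as well. We also prove a global guarantee for deep networks with smooth activations.

Our second set of results concerns SVIs whose operator depends on $Z$ only through $Za$ and has a Lipschitz Jacobian. Without monotonicity or any substitute for it, we obtain first-order gap $\tilde O\big(\sqrt{r/n}+\frac{\sqrt{rd}}{n\epsilon}\big)$. For constant $r$ this is optimal, and it equals the monotone rate of \cite{BGM24}. It covers nonconvex-nonconcave SSPs in which each player controls a linear predictor.

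The upper bounds are instances of Theorem~\ref{thm:main}. That theorem bounds the cost of privacy by $\frac1{n\epsilon}$ times the sum of two quantities. One is the Gaussian width of a quadratic model of the problem. The other is a covering parameter of the kind that controls non-private generalization.

The results have limits. Our algorithm performs exhaustive search. It requires smoothness and a bounded domain, and we treat only Euclidean features. For general smooth losses ($r=d$) it does not improve on the exponential mechanism, so we do not settle the optimal private stationarity rate for that class.

\subsection{Related Work}
Private monotone SVIs and convex-concave SSPs are studied in \cite{BG24,BGM23,GGP24,BGM24}, and local guarantees for nonconvex minimax problems in \cite{XTD26}. For general nonconvex losses, excess risk $\frac d{n\epsilon}$ is essentially optimal \cite{GTU23}, and so most work targets stationarity \cite{BGM21,ABG23,LUW24}. The warm start of Lowy, Ullman and Wright \cite{LUW24} improves the empirical stationarity rate to $\tilde O(\frac{d^{2/3}}{n\epsilon})$ in moderate dimension.

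The closest work is that of Arora et al.\ \cite{ABG23}. For unconstrained smooth nonconvex GLMs, they obtain gradient norm
\[
\tilde O\Big(\frac1{\sqrt n}+\min\Big\{\Big(\frac{\sqrt{\mathrm{rank}}}{n\epsilon}\Big)^{2/3},\ \frac1{(n\epsilon)^{2/5}}\Big\}\Big),
\]
and they improve the exponent $2/3$ to $1$ under convexity. Random projections give dimension-independent bounds for GLMs \cite{ABG22,ABG23} and margin guarantees for networks \cite{BMS22}, but the output need not satisfy the original constraints. Private learning of well-specified nonconvex models is studied in \cite{SWX23}.

Several of our ingredients are known. Perturbing the coefficients of a Taylor expansion is the functional mechanism \cite{ZZX12}, and perturbing a second moment matrix is analyzed in \cite{DTTZ14}. Running the exponential mechanism over a small improper class is the idea behind representation dimension \cite{BNS19}. Chaining was used for private mean estimation in \cite{BBNS19}. Our covers use Maurey's sampling method \cite{Pis81}, applied layer by layer as in \cite{BFT17}. Giving each record its own activations, tied to the weights by a quadratic penalty, appears in the method of auxiliary coordinates \cite{CW14}. The new element is the private, multiscale selection of the expansion points. It removes the Taylor error while keeping the sensitivity at each scale quadratic in that scale.

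\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|V\|_{2,1}$ for the sum of the norms of the rows of $V$. For $S\in\cX^n$, the symbol $\av$ denotes the average over $x\in S$. Projection onto the centered ball of radius $s$ is $\clip_s$. Throughout, $n\ge2$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\delta$ and the dimensions. The set $\cZ$ is compact, and all maps and selections are taken to be measurable.

\paragraph{Multi-Index Problems.}
Let $\cZ\subseteq\{Z\in\R^{r\times m}:\|Z\|\le D\}$ and $d=rm$. Each record $x$ determines a vector $a=a(x)\in\R^m$ with $\|a\|\le1$. A \emph{multi-index loss} has the form $f(Z;x)=\ell(Za;x)$, where $\ell(\cdot;x):\R^r\to\R$ is $L$-Lipschitz and has a $\beta$-Lipschitz gradient. We write $F_S=\av[f(\cdot;x)]$.

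A \emph{multi-index map} has the form $\psi(Z;x)=\varphi(Za;x)\in\R^k$. We assume that $\|\varphi\|\le L$, and that the Jacobian of $\varphi(\cdot;x)$ is bounded by $\beta$ and $\beta_2$-Lipschitz, both in operator norm.

\paragraph{Saddle Points and Variational Inequalities.}
For convex $\cZ$, we measure the violation of \eqref{eq:svi} by the \emph{first-order gap}
\[
\Gap(G,z)=\max_{z'\in\cZ}\ip{G(z)}{z-z'}.
\]
If $G$ is continuous, some point of $\cZ$ has gap zero \cite{HS66}. The operator of an SSP is $g=[\nabla_wf,-\nabla_\theta f]$. For monotone operators, the first-order gap bounds the strong VI-gap $\max_{z'}\ip{G(z')}{z-z'}$ used in \cite{BGM24}. For convex-concave losses it bounds the duality gap.

\paragraph{Composite Objectives.}
One formulation covers all of our problems. Let $\psi:\cZ\times\cX\to\R^k$ be continuous in $z$. Let $\Gamma:\cZ\times\R^k\to\R$ be continuous, independent of the data, and $1$-Lipschitz in its second argument. Put
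\[
\Psi_S(z)=\av[\psi(z;x)],\qquad \Gamma_S(z)=\Gamma(z,\Psi_S(z)),
\]
and define $\Psi_\cD$ and $\Gamma_\cD$ analogously. Risk minimization with a public regularizer $f_0$ corresponds to $\Gamma(z,v)=v+f_0(z)$. Up to scaling, the first-order gap corresponds to $\Gamma(z,v)=\max_{z'}\ip v{z-z'}$.

\paragraph{Differential Privacy.}
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$, whenever $S$ and $S'$ differ in one record. We use three standard facts \cite{DR14}. First, privacy parameters add under adaptive composition. Second, for $\epsilon<1$, adding Gaussian noise of standard deviation $b\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each coordinate of a vector of $\ell_2$-sensitivity $b$ is $(\epsilon,\delta)$-DP. Third, let $q$ be a score of sensitivity $b$ on a finite set $\cH$. The exponential mechanism draws $\pi\in\cH$ with probability proportional to $e^{-\epsilon q(\pi)/2b}$. It is $\epsilon$-DP, and with probability at least $1-\gamma$,
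\begin{equation}\label{eq:em}
q(\pi)\le\min q+\tfrac{2b}\epsilon\ln(|\cH|/\gamma).
\end{equation}

\subsection{Examples of Multi-Index Problems}
Let $\sigma$ be a sigmoid and let the labels $y$ be bounded. The loss $(\sigma(\ip za)-y)^2$ is a nonconvex multi-index loss with $r=1$. A two-layer network with $r$ hidden units and a fixed output layer gives a multi-index loss with $r$ indices. Taking $m=1$ and $a=1$ gives every Lipschitz and smooth loss on $\R^d$.

Regression with a bounded instrument $b$ leads to the operator $g(z;x)=(\sigma(\ip za)-y)\,b$. This is a multi-index map, and in general it is neither monotone nor a gradient.

\section{Private Selection of Expansion Points}\label{sec:alg}
This section presents the algorithm and its guarantee for an abstract class of problems. The class consists of maps $\psi$ that can be expanded around any point $z'$, with an error controlled by a distance that depends on the record.

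\begin{definition}[Local model]\label{def:model}
Let $\kappa\ge1$. A $(\kappa,\omega,\cC)$ local model of $\psi$ consists of functions $T(z,z';x)\in\R^k$ and $\Delta(z,z';x)\ge0$, and pseudometrics $\rho_x$ on $\cZ$, with the following properties.
\begin{enumerate}
\item[(M1)] $\|\psi(z;x)-T(z,z';x)\|\le\Delta(z,z';x)^2$.
\item[(M2)] $\Delta(z,z;x)=0$, $\ |\Delta(z,z';x)-\Delta(z,z'';x)|\le\rho_x(z',z'')$, and $\rho_x(z,z')\le\kappa\Delta(z,z';x)$.
\item[(M3)] There are features $\phi(z';x)$ in the unit ball of a Euclidean space, and linear maps $M_z$ continuous in $z$, such that
\[
\big(T(z,z';x),\,\Delta(z,z';x)^2\big)=M_z\phi(z';x).
\]
A standard Gaussian vector $\xi$ satisfies $\E\sup_z\|M_z\xi\|\le\omega$.
\item[(M4)] For each $\eta>0$ there is a set $\cH_\eta$ of maps $\cX\to\cZ$ with $\ln|\cH_\eta|\le\cC/\eta^2$. For every $z\in\cZ$ and $S\in\cX^n$, some $\pi\in\cH_\eta$ satisfies $\rho_x(z,\pi(x))\le\eta$ for all $x\in S$.
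\end{enumerate}
\end{definition}

For a GLM, $T$ is the first-order Taylor expansion and $\Delta=\rho_x=|\ip{z-z'}a|$. We call a map $h:\cX\to\cZ$ an \emph{anchor}. It assigns an expansion point to every possible record. The sets $\cH_\eta$ do not depend on the data.

Two consequences of the definition will be useful. Property (M2) gives $\Delta\le\rho_x$. Property (M3) gives $\|M_z\|_{\rm op}\le\sqrt{\pi/2}\,\omega$, and hence $\Delta^2\le2\omega$.

\paragraph{Algorithm Overview.}
Algorithm~\ref{alg:main} runs for $J=1+\lceil\log_4n\rceil\ge2$ rounds. It maintains a public anchor $h$ and a tolerance $s$. In each round it releases the local model at $h$, selects a finer anchor, and divides $s$ by four.

The \emph{violation} of $z$ on a record $x$ is
\[
u_{h,s}(z;x)=\big(\Delta(z,h(x);x)^2-s\big)_+.
\]
A candidate $\pi$ may move an expansion point only by a short distance. It defines the anchor
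\begin{equation}\label{eq:update}
h^\pi(x)=\begin{cases}\pi(x)&\text{if }\rho_x(\pi(x),h(x))\le2\kappa\sqrt{Js},\\ h(x)&\text{otherwise.}\end{cases}
\end{equation}
We charge the candidate for the increase in violation, up to a cap:
\[
c^\pi(z;x)=\min\big\{\big(u_{h^\pi,s/4}(z;x)-u_{h,s}(z;x)\big)_+,\ 10\kappa^2J^2s\big\}.
\]
Let $\tilde T(z)$ and $\tilde P(z)$ be the released estimates of $\av[T(z,h(x);x)]$ and $\av[\Delta(z,h(x);x)^2]$. The score of a candidate is $q(\pi)=\min_{z\in\cZ}Q(z,\pi)$, where
\begin{equation}\label{eq:score}
\begin{split}
Q(z,\pi)={}&\Gamma\Big(z,\ \tilde T(z)+\av\big[\clip_s\big(\psi(z;x)-T(z,h(x);x)\big)\big]\Big)\\
&+J\Big(\tilde P(z)-\av\big[\min\{\Delta(z,h(x);x)^2,s\}\big]+\av[c^\pi(z;x)]\Big).
\end{split}
\end{equation}

\begin{algorithm}[h]
\caption{Anchor Refinement}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, functions $\Gamma$ and $\psi$, a $(\kappa,\omega,\cC)$ local model, privacy parameters $\epsilon,\delta$
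\STATE Set $\epsilon'=\frac\epsilon{2J+1}$, $\delta'=\frac\delta{J+1}$ and $\varsigma=\frac{2\sqrt{2\ln(1.25/\delta')}}{n\epsilon'}$. Let $h_0$ be a constant anchor.
\FOR{$j=0$ to $J$}
\STATE Set $h=h_j$ and $s=s_j:=2\omega4^{-j}$.
\STATE Release $\tilde\phi=\av[\phi(h(x);x)]+\xi_j$, where $\xi_j\sim\mathcal N(0,\varsigma^2I)$. Set $(\tilde T(z),\tilde P(z))=M_z\tilde\phi$.
\IF{$j<J$}
\STATE Draw $\pi\in\cH_{\sqrt s/2}$ by the $\epsilon'$-DP exponential mechanism with score $q$ and sensitivity $12\kappa^2J^3s/n$.
\STATE Set $h_{j+1}=h^\pi$.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\hat z\in\arg\min_{z\in\cZ}\big\{\Gamma(z,\tilde T(z))+J\tilde P(z)\big\}$
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantees of Anchor Refinement.}
The following is our general result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose $\psi$ has a $(\kappa,\omega,\cC)$ local model. Then Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP. For every $S\in\cX^n$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,
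\[
\Gamma_S(\hat z)-\min_{z\in\cZ}\Gamma_S(z)=O\Big(\kappa^2J^5\log(J/\gamma)\cdot\frac{\cC+\omega\sqrt{\log(J/\delta)}}{n\epsilon}\Big).
\]
In particular, the expected excess is $\tilde O\big(\kappa^2(\cC+\omega)/(n\epsilon)\big)$.
\end{theorem}

\paragraph{Key Proof Ideas.}
The error of the exponential mechanism is the product of a sensitivity and an entropy. At tolerance $s$ the entropy is at most $4\cC/s$. After $\tilde\phi$ is released, every data-dependent summand in \eqref{eq:score} has size $\tilde O(\kappa^2s)$. The product is therefore the same at all scales.

The difficulty is feasibility. An anchor need not agree with any single point of $\cZ$. Moreover, clipping alone would let a point $z$ move far from the anchor on some records while paying only $s$ for each. The released quadratic $\tilde P$ prevents this. It charges each violation in full, and it adds nothing to the sensitivity of the score because it is public. Its weight $J$ makes the error from clipping only a $1/J$ fraction of this charge.

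Accordingly, we write $\Gamma^*=\min_z\Gamma_S(z)$ and track the potential
\[
V(h,s)=\min_{z\in\cZ}\big\{\Gamma_S(z)-\Gamma^*+J\av[u_{h,s}(z;x)]\big\}.
\]
It is small when some near-optimal feasible point is close to the anchor on the data. That point may change from round to round, so no stability of minimizers is needed. The next lemma shows that a round multiplies the potential by only $1+O(1/J)$, apart from additive errors.

\begin{lemma}\label{lem:round}
Consider a round $j<J$, and let $N_j=\sup_z\|M_z\xi_j\|$.
\begin{enumerate}
\item[(a)] For fixed $h$ and $\tilde\phi$, the score $q$ has sensitivity at most $12\kappa^2J^3s/n$.
\item[(b)] Some $\pi\in\cH_{\sqrt s/2}$ satisfies $q(\pi)-\Gamma^*\le(1+\frac2J)V(h,s)+(J+1)N_j$.
\item[(c)] Every $\pi\in\cH_{\sqrt s/2}$ satisfies $V(h^\pi,s/4)\le\frac{J+1}{J-1}\big(q(\pi)-\Gamma^*+(J+1)N_j\big)$.
\end{enumerate}
\end{lemma}

\section{Optimal Rates for Private Nonconvex Minimization}\label{sec:min}
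\paragraph{Setup.}
Let $f$ be a multi-index loss and put $K=LD+\beta D^2$. Replacing $\cZ$ by $\cZ/D$ and $\ell(y;x)$ by $(\ell(Dy;x)-\ell(0;x))/K$ reduces to the case $D=L=\beta=1$ and $\ell(0;x)=0$. We call such a loss \emph{normalized}. The upper bounds of this section are proved in Appendix~\ref{app:min}.

\begin{lemma}\label{lem:index}
A normalized multi-index loss has a local model with $\kappa=1$, $\omega=O(\sqrt d)$ and $\cC=\tilde O(r)$.
\end{lemma}

\paragraph{Main Result for Multi-Index Losses.}
Theorem~\ref{thm:main} now bounds the empirical risk. The sets $\cH_\eta$ also give uniform convergence, which transfers the bound to the population.

\begin{corollary}\label{cor:index}
For every multi-index loss and every compact $\cZ$ in the ball of radius $D$, there is an $(\epsilon,\delta)$-DP algorithm with output $\hat Z\in\cZ$ such that
\begin{align*}
\E[F_S(\hat Z)]-\min_\cZ F_S&=\tilde O\Big(K\,\frac{r+\sqrt d}{n\epsilon}\Big)&&\text{for every }S\in\cX^n,\\
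\E[F_\cD(\hat Z)]-\min_\cZ F_\cD&=\tilde O\Big(K\Big(\sqrt{\frac rn}+\frac{r+\sqrt d}{n\epsilon}\Big)\Big)&&\text{for }S\sim\cD^n.
\end{align*}
The same bounds hold after adding any continuous data-independent regularizer.
\end{corollary}

Each of the three terms is necessary. The following is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\cZ$ be the unit ball of $\R^{r\times m}$. Suppose $\delta\le\epsilon/\sqrt d$ and $n\epsilon\ge\sqrt{d\min\{r,m\}}$. There is a multi-index loss with $L=\beta=1$ such that every $(\epsilon,\delta)$-DP algorithm has, for some $\cD$, expected excess population risk
\[
\Omega\Big(\min\Big\{1,\ \sqrt{\frac rn}+\frac{r+\sqrt d}{n\epsilon}\Big\}\Big).
\]
The bound $\Omega(\frac{\sqrt d}{n\epsilon})$ already holds for linear losses.
\end{theorem}

\paragraph{Stationary Points.}
Excess risk $\alpha$ implies a first-order gap of only $O(\sqrt\alpha)$. We avoid this loss by minimizing globally over shrinking balls while accumulating regularizers. This is the construction behind the Borwein--Preiss variational principle \cite{BP87}. It is also a nonconvex counterpart of recursive regularization \cite{All18,BGM24}.

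\begin{corollary}\label{cor:stat}
If $\cZ$ is also convex, there is an $(\epsilon,\delta)$-DP algorithm with
\[
\E[\Gap(\nabla F_\cD,\hat Z)]=\tilde O\Big(K\Big(\sqrt{\frac rn}+\frac{r+\sqrt d}{n\epsilon}\Big)\Big).
\]
\end{corollary}

For linear losses the gap equals the excess risk. So for GLMs this rate is optimal up to logarithmic factors, by the lower bound for linear losses in Theorem~\ref{thm:lower} and the classical bound $\Omega(1/\sqrt n)$.

\paragraph{Deep Networks.}
Definition~\ref{def:model} also covers models whose layers are all trained. Let $W=(W_1,\dots,W_H)$ consist of $m\times m$ matrices, and define
\[
v_0=a,\qquad y_l=W_lv_{l-1},\qquad v_l=\sigma(y_l),\qquad f(W;x)=\ell(y_H;x).
\]
The activation acts coordinatewise and $\sigma(0)=0$. The functions $\sigma$, $\sigma'$, $\ell(\cdot;x)$ and $\nabla\ell(\cdot;x)$ are $1$-Lipschitz. Fix $B\ge1$. Let $\cZ$ be a compact set of weights with $\|W_l\|_{\rm op}\le1$ and $\|W_l\|_{2,1}\le B$ for all $l$, and $\|W_l^\top\|_{2,1}\le B$ for $l\ge2$.

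\begin{corollary}\label{cor:net}
There is an $(\epsilon,\delta)$-DP algorithm with output $\hat W\in\cZ$ such that
\[
\E[F_\cD(\hat W)]-\min_\cZ F_\cD=\poly(H)\cdot\tilde O\Big(\frac B{\sqrt n}+\frac{B^2+B\sqrt m}{n\epsilon}\Big).
\]
\end{corollary}

The network has $Hm^2$ parameters. The dependence on $\sqrt m$ cannot be improved, because the case $H=B=1$ contains linear losses on the unit ball of $\R^m$.

\section{Extension to Saddle Points and Variational Inequalities}\label{sec:vi}
\subsection{Anchor Refinement for Operators}
A non-monotone SVI has no potential function on which to descend. Algorithm~\ref{alg:main} does not need one, since it can minimize the gap directly. We now expand the operator rather than a loss, so the algorithm also releases an averaged Jacobian. The Jacobian on one record has rank at most $r$, and releasing the average costs a factor of $\sqrt r$. Put $K'=L+\beta D+\beta_2D^2$. The results of this section are proved in Appendix~\ref{app:vi}.

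\begin{theorem}\label{thm:vector}
Let $\psi$ be a multi-index map into $\R^k$. For every composite objective $\Gamma$ there is an $(\epsilon,\delta)$-DP algorithm with output $\hat Z\in\cZ$ such that
\[
\E[\Gamma_\cD(\hat Z)]-\min_\cZ\Gamma_\cD=\tilde O\Big(K'\Big(\sqrt{\frac rn}+\frac{\sqrt{r(d+k)}}{n\epsilon}\Big)\Big).
\]
\end{theorem}

For example, take $\Gamma(Z,v)=\max_{\theta\in\Theta}\ip\theta v$, where $\Theta$ is a compact subset of the unit ball. The theorem then bounds the global excess primal risk of the nonconvex SSP $\min_Z\max_\theta\ip\theta{\Psi_\cD(Z)}$.

\subsection{Application to Non-Monotone Problems}
\begin{corollary}\label{cor:vi}
Let $\cZ$ be convex, and let $g(Z;x)=\psi(Z;x)+g_0(Z)$. Here $\psi$ is a multi-index map into $\R^{r\times m}$, and $g_0$ is any continuous data-independent operator. There is an $(\epsilon,\delta)$-DP algorithm with
\[
\E[\Gap(G_\cD,\hat Z)]=\tilde O\Big(DK'\Big(\sqrt{\frac rn}+\frac{\sqrt{rd}}{n\epsilon}\Big)\Big).
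\]
\end{corollary}

For constant $r$ this is optimal up to logarithmic factors, again by the lower bounds for linear losses.

The corollary applies to SSPs with loss $f(w,\theta;x)=\ell(\ip wa,\ip\theta b;x)$, where $\|a\|,\|b\|\le1$ and $\ell$ has three bounded derivatives. Let $Z$ have rows $[w,0]$ and $[0,\theta]$, and use the feature vector $[a,b]/\sqrt2$. The saddle operator is then a multi-index map with $r=2$. We obtain first-order gap $\tilde O\big(\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\big)$ with no convexity in $w$ and no concavity in $\theta$.

\appendix

\section{Supplementary Lemmas}
The first lemma combines Maurey sampling \cite{Pis81} with the median trick of \cite{NY83}.

\begin{lemma}\label{lem:maurey}
For $B,\eta>0$ there is a set $\mathcal P$ of functions $\R^m\to\R^r$ with
\[
\ln|\mathcal P|=O\big(B^2\eta^{-2}\log(n)\log(2rm)\big)
\]
and the following property. For every $V\in\R^{r\times m}$ with $\|V\|_{2,1}\le B$, and all $a_1,\dots,a_n$ in the unit ball, some $P\in\mathcal P$ satisfies $\|P(a_i)-Va_i\|\le\eta$ for all $i$.
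\end{lemma}
\begin{proof}
If $\eta\ge B$, the zero function suffices. So assume $\eta<B$, and let $V_i$ denote the rows of $V$. For each nonzero entry, let $t_{ij}$ be the least integer with $2^{t_{ij}}\ge\min\{\|V_i\|/|V_{ij}|,\sqrt m\}$. Then $0\le t_{ij}\le m$ and $2^{t_{ij}}|V_{ij}|\le2\|V_i\|$.

Let the random matrix $X$ equal $2B2^{t_{ij}}\operatorname{sign}(V_{ij})e_ie_j^\top$ with probability $|V_{ij}|/(2B2^{t_{ij}})$, and zero otherwise. This is a distribution, because
\[
\sum_j\frac{|V_{ij}|}{2^{t_{ij}}}\le\sum_j\frac{V_{ij}^2}{\|V_i\|}+\sum_j\frac{|V_{ij}|}{\sqrt m}\le2\|V_i\|.
\]
The values of $X$ lie in a set of at most $1+2rm(m+1)$ matrices that does not depend on $V$. We have $\E X=V$, and for $\|a\|\le1$,
\[
\E\|Xa\|^2=\sum_{i,j}2B2^{t_{ij}}|V_{ij}|a_j^2\le4B^2.
\]
By Markov's inequality, an average $\bar X$ of $\lceil144B^2/\eta^2\rceil$ copies satisfies $\|\bar Xa-Va\|\le\eta/3$ with probability at least $3/4$. Take $\lceil8\ln(2n)\rceil$ independent averages. By Hoeffding's inequality and a union bound, there is an outcome in which, for every $i$, more than half of the averages have this accuracy at $a_i$.

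For any list of averages, let $P(a)$ be the first vector $\bar Xa$ that is within $2\eta/3$ of more than half of these vectors, or zero if there is none. For the outcome above such a vector exists at each $a_i$. Two majorities intersect, so $\|P(a_i)-Va_i\|\le\eta$. Let $\mathcal P$ contain one function for each possible list.
\end{proof}

\begin{lemma}\label{lem:uc}
Suppose $\|\psi\|\le1$, each $\psi(\cdot;x)$ is $1$-Lipschitz with respect to $\rho_x$, and (M4) holds. Then
\[
\E_{S\sim\cD^n}\sup_z\|\Psi_S(z)-\Psi_\cD(z)\|=O\Big(\frac{1+\sqrt\cC\log n}{\sqrt n}\Big).
\]
\end{lemma}
\begin{proof}
By symmetrization, it suffices to bound $\frac1n\E\sup_z\|\sum_i\zeta_i\psi(z;x_i)\|$ for fixed $S$ and independent random signs $\zeta_i$. Let $\eta_j=2^{-j}$. For each $z$ and $j\ge1$, choose $\pi_j\in\cH_{\eta_j}$ as in (M4) and put $\psi_{j,i}=\psi(\pi_j(x_i);x_i)$. Put $\psi_{0,i}=0$. Then $\|\psi_{j,i}-\psi(z;x_i)\|\le\eta_j$ for all $j\ge0$.

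The increments $w_i=\psi_{j,i}-\psi_{j-1,i}$ have norm at most $3\eta_j$. As $z$ varies, the tuple $(w_i)_i$ takes at most $e^{2\cC/\eta_j^2}$ values. For each value, $\|\sum_i\zeta_iw_i\|$ has mean at most $3\eta_j\sqrt n$. By bounded differences, it is subgaussian about its mean with parameter $3\eta_j\sqrt n$. The expected maximum is therefore $O((\eta_j+\sqrt\cC)\sqrt n)$. Sum over $1\le j\le\lceil\log_2n\rceil$ and divide by $n$. The remainder contributes at most $1/n$.
\end{proof}

\section{Missing Results from Section \ref{sec:alg}}\label{app:main}
\subsection{Proof of Lemma \ref{lem:round}}
\emph{Part (a).} Replacing one record changes the three averages in \eqref{eq:score} by at most $2s/n$, $s/n$ and $10\kappa^2J^2s/n$. Since $\Gamma$ is $1$-Lipschitz, $Q(z,\pi)$ changes by at most
\[
(2+J+10\kappa^2J^3)s/n\le12\kappa^2J^3s/n.
\]
Minimizing over $z$ preserves this bound.

For the other parts, abbreviate $e(z)=\Gamma_S(z)-\Gamma^*\ge0$, $u=u_{h,s}$ and $u^\pi=u_{h^\pi,s/4}$. A bar denotes the average over $S$. By (M1), clipping moves the vector $\psi-T$ by $(\|\psi-T\|-s)_+\le u$. Also $\Delta^2-\min\{\Delta^2,s\}=u$. The noise in each of $\tilde T(z)$ and $\tilde P(z)$ has norm at most $N_j$. Hence, for all $z$ and $\pi$,
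\begin{equation}\label{eq:approx}
\big|Q(z,\pi)-\Gamma^*-\big(e(z)+J\bar u(z)+J\bar c^\pi(z)\big)\big|\le\bar u(z)+(J+1)N_j.
\end{equation}

\emph{Part (b).} Let $z$ attain the minimum in $V(h,s)$. By (M4), choose $\pi$ with $\rho_x(z,\pi(x))\le\sqrt s/2$ for all $x\in S$. We claim that $c^\pi(z;x)\le u(z;x)/J$ for these records.

In the first case of \eqref{eq:update}, we have $\Delta(z,h^\pi(x);x)\le\rho_x(z,\pi(x))\le\sqrt s/2$. Thus $u^\pi=0$ and $c^\pi=0$.

In the second case, (M2) and the triangle inequality give
\[
\Delta(z,h(x);x)\ge\frac{\rho_x(z,h(x))}\kappa\ge\Big(2\sqrt J-\frac12\Big)\sqrt s\ge\sqrt{(J+1)s}.
\]
Thus $u\ge Js$. The expansion point has not moved, so $c^\pi\le u^\pi-u\le s\le u/J$. This proves the claim.

Now \eqref{eq:approx} yields
\[
q(\pi)-\Gamma^*\le e(z)+(J+2)\bar u(z)+(J+1)N_j\le\Big(1+\frac2J\Big)V(h,s)+(J+1)N_j.
\]

\emph{Part (c).} Fix any $\pi$, $z$ and $x$, and write $\Delta=\Delta(z,h(x);x)$. By \eqref{eq:update} and (M2), $\Delta(z,h^\pi(x);x)\le\Delta+2\kappa\sqrt{Js}$. Young's inequality and the bound $\Delta^2\le u+s$ give
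\[
u^\pi\le\Big(1+\frac1J\Big)\Delta^2+4(1+J)\kappa^2Js\le\Big(1+\frac1J\Big)u+10\kappa^2J^2s.
\]
It follows that
\begin{equation}\label{eq:cap}
u^\pi\le\Big(1+\frac1J\Big)u+c^\pi.
\end{equation}
Indeed, if $c^\pi$ equals its cap, this is the previous display. Otherwise $u^\pi\le u+c^\pi$ by definition.

Let $z$ attain the minimum in $q(\pi)$. By \eqref{eq:cap} and the nonnegativity of $e$ and $\bar c^\pi$,
\[
V(h^\pi,s/4)\le e(z)+(J+1)\bar u(z)+J\bar c^\pi(z)\le\frac{J+1}{J-1}\big(e(z)+(J-1)\bar u(z)+J\bar c^\pi(z)\big).
\]
By \eqref{eq:approx}, the last bracket is at most $q(\pi)-\Gamma^*+(J+1)N_j$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Privacy.} As a function on $\cX$, the anchor $h_j$ is determined by the candidates selected earlier. Given those candidates, $\av[\phi(h_j(x);x)]$ has sensitivity $2/n$. So each release is $(\epsilon',\delta')$-DP. Given the earlier outputs, including $\tilde\phi$, each selection is $\epsilon'$-DP by Lemma~\ref{lem:round}(a). There are $J+1$ releases and $J$ selections, and $\hat z$ is a function of the last release. Composition gives $(\epsilon,\delta)$-DP.

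\emph{Utility.} Put $V_j=V(h_j,s_j)$. Since $\Delta^2\le2\omega=s_0$, we have $V_0=0$. Let $X_j$ be the amount by which the score selected in round $j$ exceeds the smallest score. Parts (b) and (c) of Lemma~\ref{lem:round} give
\[
V_{j+1}\le\frac{J+1}{J-1}\Big(\Big(1+\frac2J\Big)V_j+2(J+1)N_j+X_j\Big).
\]
For $J\ge2$ we have $(\frac{J+1}{J-1})^J(1+\frac2J)^J\le9e^2$. Therefore
\begin{equation}\label{eq:VJ}
V_J=O\Big(\sum_{j<J}(JN_j+X_j)\Big).
\end{equation}

Let $A(z)=\Gamma(z,\tilde T(z))+J\tilde P(z)$ be the objective in the last line of the algorithm, and let $N_J=\sup_z\|M_z\xi_J\|$. By (M1),
\[
\Gamma_S(z)-(J+1)N_J\le A(z)\le\Gamma_S(z)+(J+1)\av[\Delta(z,h_J(x);x)^2]+(J+1)N_J.
\]
Apply the left inequality at $\hat z$. Apply the right one at the minimizer in $V_J$, using $\Delta^2\le u_{h_J,s_J}+s_J$. This gives
\begin{equation}\label{eq:final}
\Gamma_S(\hat z)-\Gamma^*\le2V_J+(J+1)s_J+2(J+1)N_J,
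\end{equation}
where $s_J\le2\omega/n$.

It remains to bound $N_j$ and $X_j$. The map $\xi\mapsto\sup_z\|M_z\xi\|$ is $2\omega$-Lipschitz. Also $s_j\ln|\cH_{\sqrt{s_j}/2}|\le4\cC$ and $s_j\le2\omega$. We apply Gaussian concentration, \eqref{eq:em} and a union bound. With probability at least $1-\gamma$, for all $j$,
\[
N_j=O\Big(\frac{J\omega\sqrt{\log(J/\delta)\log(J/\gamma)}}{n\epsilon}\Big),\qquad
X_j=O\Big(\frac{\kappa^2J^4(\cC+\omega\log(J/\gamma))}{n\epsilon}\Big).
\]
Substituting into \eqref{eq:VJ} and \eqref{eq:final} proves the tail bound. The algorithm does not depend on $\gamma$, so integrating the tail bound gives the bound in expectation. \qed

\section{Missing Results from Section \ref{sec:min}}\label{app:min}
We use the standard fact that a $k\times k'$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt{k'}$.

\subsection{Proof of Lemma \ref{lem:index} and Corollary \ref{cor:index}}
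We suppress $x$ in $\ell$ and write $y'=Z'a$. Define
\[
\Delta(Z,Z';x)=\rho_x(Z,Z')=\|Za-y'\|,\qquad T(Z,Z';x)=\ell(y')+\ip{\nabla\ell(y')}{Za-y'}.
\]
Smoothness gives (M1), and (M2) holds with $\kappa=1$. For (M3), expand
\begin{align}
T&=\big(\ell(y')-\ip{\nabla\ell(y')}{y'}\big)+\ip{\nabla\ell(y')a^\top}Z,\notag\\
\Delta^2&=\ip{aa^\top}{Z^\top Z}-2\ip{y'a^\top}Z+\|y'\|^2.\label{eq:expand}
\end{align}
Both are linear in the feature vector
\[
\phi=\tfrac13\big(\ell(y')-\ip{\nabla\ell(y')}{y'},\ \nabla\ell(y')a^\top,\ aa^\top,\ y'a^\top,\ \|y'\|^2\big),
\]
which has norm at most $1$. Since $\|Z\|\le1$, the Gaussian blocks paired with $Z$ contribute $O(\sqrt{rm})$ to $\omega$. Since $Z^\top Z$ has nuclear norm at most $1$, the block paired with it contributes $O(\sqrt m)$. Thus $\omega=O(\sqrt d)$.

For (M4), note that $\|Z\|_{2,1}\le\sqrt r$. Apply Lemma~\ref{lem:maurey} with $B=\sqrt r$ and accuracy $\eta/2$. For each $P\in\mathcal P$, define an anchor by
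\[
\pi(x)\in\arg\min_{Z'\in\cZ}\|Z'a-P(a)\|.
\]
If $Z\in\cZ$ and $\|Za-P(a)\|\le\eta/2$, then $\rho_x(Z,\pi(x))\le\eta$. Hence $\cC=\tilde O(r)$, which proves the lemma.

For the corollary, apply Theorem~\ref{thm:main} with $\psi=f$ and $\Gamma(Z,v)=v+f_0(Z)$, where $f_0$ is the regularizer. This gives the empirical bound. The population excess is at most the empirical excess plus $2\sup_Z|F_S(Z)-F_\cD(Z)|$. By Lemma~\ref{lem:uc}, the latter has expectation $\tilde O(\sqrt{r/n})$. Undoing the normalization multiplies both bounds by $K$. \qed

\subsection{Proof of Corollary \ref{cor:stat}}
Assume that the loss is normalized. Let $\tau=1+\lceil\log_2n\rceil$ and $R_t=2^{1-t}$, and fix any $Z_0\in\cZ$. For a parameter $\lambda>0$, define
\[
F_t(Z)=F_S(Z)+\lambda\sum_{i=1}^t\|Z-Z_i\|,\qquad\cZ_t=\{Z\in\cZ:\|Z-Z_t\|\le R_t\}.
\]
For $t=0,\dots,\tau-1$, obtain $Z_{t+1}$ by running Algorithm~\ref{alg:main} on $F_t$ over $\cZ_t$, with privacy parameters $(\epsilon/\tau,\delta/\tau)$. Output $Z_\tau$. The regularizer and the domain depend only on earlier outputs, so the procedure is $(\epsilon,\delta)$-DP.

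After translation by $Z_t$, step $t$ is a multi-index problem of radius $R_t$. Its scale $K$ is $R_t+R_t^2\le6R_{t+1}$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:index}, we can choose $\lambda=\tilde O(\frac{r+\sqrt d}{n\epsilon})$ so that, with probability at least $1-1/n$,
\[
F_t(Z_{t+1})\le\min_{\cZ_t}F_t+\lambda R_{t+1}\qquad\text{for all }t<\tau.
\]
This choice is not circular, because the error bound does not depend on the regularizer.

On this event, we claim that every minimizer of $F_t$ over $\cZ$ lies in $\cZ_t$. This is clear for $t=0$. Suppose it holds for $t$, and let $Z$ minimize $F_{t+1}$ over $\cZ$. Then
\[
F_t(Z)+\lambda\|Z-Z_{t+1}\|\le F_t(Z_{t+1})\le F_t(Z)+\lambda R_{t+1}.
\]
So $Z\in\cZ_{t+1}$, which proves the claim.

Let $Z^*$ minimize $F_\tau$ over $\cZ$. The regularizer is $\lambda\tau$-Lipschitz and $\cZ$ is convex. Hence
\[
\ip{\nabla F_S(Z^*)}{Z^*-Z}\le\lambda\tau\|Z^*-Z\|\le2\lambda\tau\qquad\text{for all }Z\in\cZ.
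\]
The function $\Gap(\nabla F_S,\cdot)$ is $3$-Lipschitz and bounded by $2$, and $\|Z_\tau-Z^*\|\le1/n$. Its expectation at $Z_\tau$ is therefore at most $2\lambda\tau+5/n$. Finally, Lemma~\ref{lem:uc} applies to $\psi=\nabla\ell(Za)a^\top$. It shows that passing to $\nabla F_\cD$ costs $\tilde O(\sqrt{r/n})$. \qed

\subsection{Proof of Corollary \ref{cor:net}}
Assume without loss of generality that $\ell(0;x)=0$. The local model tracks both the forward and the backward pass. The backward pass is
\[
b_H=\nabla\ell(y_H),\qquad p_l=W_l^\top b_l,\qquad b_{l-1}=\sigma'(y_{l-1})\odot p_l\qquad(l=H,\dots,2),
\]
where $\odot$ is the coordinatewise product. Let $Y(W;x)=(y_1,\dots,y_H,p_2,\dots,p_H)$. Each block lies in the unit ball.

Let $Y'$ be any tuple of this shape with blocks in the unit ball. Define $v'_l$ and $b'_l$ from its blocks by the formulas above, with $v'_0=a$. These vectors also lie in the unit ball. The residuals of $W$ at $Y'$ are
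\[
e_l=W_lv'_{l-1}-y'_l\quad(l\ge1),\qquad e^*_l=W_l^\top b'_l-p'_l\quad(l\ge2).
\]
Let $E=E(W,Y')$ be the Euclidean norm of the tuple of all residuals.

For any two such tuples we have
\[
\|v_l-v'_l\|\le\|y_l-y'_l\|,\qquad\|b_l-b'_l\|\le\|y_l-y'_l\|+\|p_{l+1}-p'_{l+1}\|,
\]
where the last term is omitted for $l=H$. It follows that $E(W,\cdot)$ is $3$-Lipschitz. For $Y=Y(W;x)$, forward and backward induction give
\begin{gather}
\|y_l-y'_l\|\le\sum_{j\le l}\|e_j\|\le\sqrt HE,\qquad
\|p_l-p'_l\|\le\sum_{j\ge l}\big(\|e^*_j\|+\|y_j-y'_j\|\big)\le2H^{3/2}E,\notag\\
\text{and hence}\qquad\|Y(W;x)-Y'\|\le3H^2E(W,Y').\label{eq:stab}
\end{gather}

Now take $Y'=Y(W';x)$ and define
\[
\Delta=2HE(W,Y'),\qquad\rho_x(W,W')=6H\|Y(W;x)-Y'\|,\qquad T=\ell(y'_H)+\sum_{l=1}^H\ip{b'_l}{e_l}.
\]
The bounds above give (M2) with $\kappa=9H^2$.

\emph{Property (M1).} We have $\ip{b'_1}{y_1-y'_1}=\ip{b'_1}{e_1}$. For $l\ge2$,
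\[
\ip{b'_l}{y_l-y'_l}=\ip{b'_l}{e_l}+\ip{e^*_l}{v_{l-1}-v'_{l-1}}+\ip{p'_l}{v_{l-1}-v'_{l-1}}.
\]
By smoothness of $\sigma$, the last term is within $\frac12\|y_{l-1}-y'_{l-1}\|^2$ of $\ip{b'_{l-1}}{y_{l-1}-y'_{l-1}}$. By smoothness of $\ell$, the difference $\ell(y_H)-\ell(y'_H)$ is within $\frac12\|y_H-y'_H\|^2$ of $\ip{b'_H}{y_H-y'_H}$. Summing over the layers,
\[
|f(W;x)-T|\le\frac12\sum_{l\ge1}\|y_l-y'_l\|^2+\sum_{l\ge2}\|e^*_l\|\,\|y_{l-1}-y'_{l-1}\|\le2H^2E^2\le\Delta^2.
\]

\emph{Property (M3).} Expand each squared residual as in \eqref{eq:expand}. Then $T$ and $\Delta^2$ are linear in $O(H)$ scalars and outer products, each of norm at most $1$. The outer products are paired with $W_l$, $W_l^\top W_l$ or $W_lW_l^\top$, with coefficients $O(H^2)$. These three matrices have nuclear norm at most $\|W_l\|_{2,1}\le B$. Hence $\omega=\poly(H)B\sqrt m$.

\emph{Property (M4).} Run the forward and backward passes with each of the $2H-1$ matrix products replaced by a function from Lemma~\ref{lem:maurey} of accuracy $\eta'$, followed by $\clip_1$. Each choice of functions produces a tuple $\hat Y(x)$ for every record.

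Given $W$ and $S$, choose the functions in order. Each is chosen to be accurate on the $n$ inputs produced by the earlier ones. Clipping does not increase the error, because the exact products lie in the unit ball. So all residuals of $W$ at $\hat Y(x)$ have norm at most $\eta'$ for $x\in S$. By \eqref{eq:stab}, $\|Y(W;x)-\hat Y(x)\|\le3H^2\sqrt{2H}\eta'$.

Let $\pi(x)$ minimize $\|Y(W';x)-\hat Y(x)\|$ over $W'\in\cZ$. Then $\rho_x(W,\pi(x))\le\poly(H)\eta'$ on $S$. Counting the choices of functions gives $\cC=\poly(H)\tilde O(B^2)$.

Finally, $|f|\le1$ and $f$ is $1$-Lipschitz with respect to $\rho_x$. Theorem~\ref{thm:main} and Lemma~\ref{lem:uc} complete the proof. \qed

\section{Missing Results from Section \ref{sec:vi}}\label{app:vi}
\subsection{Proof of Theorem \ref{thm:vector}}
Replace $\cZ$ by $\cZ/D$, $\varphi(y)$ by $\varphi(Dy)/K'$, and $\Gamma(Z,v)$ by $\Gamma(DZ,K'v)/K'$. This reduces to the case $D=L=\beta=\beta_2=1$.

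Use $\Delta$, $\rho_x$ and $\cH_\eta$ from the proof of Lemma~\ref{lem:index}. Then (M2) and (M4) hold with $\kappa=1$ and $\cC=\tilde O(r)$. Let $U\in\R^{k\times r}$ be the Jacobian of $\varphi(\cdot;x)$ at $y'=Z'a$, and set
\[
T(Z,Z';x)=\big(\varphi(y';x)-Uy'\big)+UZa.
\]
Since the Jacobian is $1$-Lipschitz, (M1) holds.

For (M3), the first bracket has norm at most $2$. The map $Z\mapsto UZa$ is represented by a $k\times d$ matrix of Frobenius norm $\|U\|\|a\|\le\sqrt r$. As features we take the bracket, this matrix divided by $\sqrt r$, and the three features in \eqref{eq:expand}, all multiplied by $1/3$. Their contributions to $\omega$ are $O(\sqrt k)$, $O(\sqrt r(\sqrt k+\sqrt d))$ and $O(\sqrt d)$. Thus $\omega=O(\sqrt{r(d+k)})$.

Since $r\le\sqrt{rd}$, Theorem~\ref{thm:main} bounds the expected empirical excess by $\tilde O(\sqrt{r(d+k)}/(n\epsilon))$. Since $|\Gamma_S-\Gamma_\cD|\le\|\Psi_S-\Psi_\cD\|$, Lemma~\ref{lem:uc} gives the population bound. \qed

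\subsection{Proof of Corollary \ref{cor:vi}}
Take $\Gamma(Z,v)=\frac1{2D}\max_{Z'\in\cZ}\ip{v+g_0(Z)}{Z-Z'}$. This function is continuous and $1$-Lipschitz in $v$, and $\Gamma_\cD(Z)=\Gap(G_\cD,Z)/(2D)$. The operator $G_\cD$ is continuous, so $\min_\cZ\Gamma_\cD=0$ by \cite{HS66}. Now apply Theorem~\ref{thm:vector} with $k=d$. \qed

\section{Lower Bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}. The data domain contains a null record with zero loss, and the two families of records described below. It suffices to prove each of the three terms separately.

\paragraph{The terms $r/(n\epsilon)$ and $\sqrt{r/n}$.}
We use Assouad's method. By a volume argument, the unit ball of $\R^r$ contains points $y_s$, $s\in\{\pm1\}^r$, at pairwise distance at least $1/2$. Fix a smooth radial function $\chi:\R^r\to[0,c]$ with $\chi(0)=c$ that is supported in the open ball of radius $1/4$. For a small absolute constant $c$, we can take its gradient and Hessian to have operator norm at most $1$. Then
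\[
\ell_t(y)=\sum_ss_t\,\chi(y-y_s),\qquad t\in[r],
\]
is $1$-Lipschitz, $1$-smooth and bounded by $c$ in absolute value. The record $(t,b)\in[r]\times\{\pm1\}$ has feature $e_1$ and loss $-b\,\ell_t(Ze_1)$.

Define $\cD_s$ as follows. Each index $t$ has probability $\nu\le1/r$, and given $t$, the sign $b$ has mean $\tau s_t$. The remaining mass is on the null record. The excess risk of $Z$ is
\[
\nu\tau\sum_t\big(c-s_t\ell_t(Ze_1)\big).
\]
Suppose that flipping one coordinate of $s$ changes the law of the output by at most $1/2$ in total variation. Then, for uniform $s$, we have $\E[s_t\ell_t(\hat Ze_1)]\le c/2$. The expected excess is therefore at least $cr\nu\tau/2$. We verify the supposition for two choices of parameters.

First take $\tau=1$ and $\nu=\min\{\frac1r,\frac1{4n\epsilon}\}$. The two samples can be coupled to differ in $n\nu$ records in expectation. Changing one record changes the output law by at most $\epsilon+\delta\le2\epsilon$ in total variation. So the distance is at most $1/2$, and the excess is $\Omega(\min\{1,\frac r{n\epsilon}\})$.

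Next take $\nu=1/r$ and $\tau=\frac14\min\{1,\sqrt{r/n}\}$. The KL divergence between the two samples is at most $3n\tau^2/r\le3/16$. By Pinsker's inequality the distance is at most $1/2$, and the excess is $\Omega(\min\{1,\sqrt{r/n}\})$.

\paragraph{The term $\sqrt d/(n\epsilon)$.}
We use the fingerprinting argument of \cite{DSS15}. Let $k=\min\{r,m\}$ and $p=\max\{r,m\}$. Let $Z_1,\dots,Z_k\in\R^p$ be the rows of $Z$ if $r\le m$, and its columns otherwise. The record $(j,b)\in[k]\times\{\pm1\}^p$ has loss $-\ip b{Z_j}/\sqrt p$. This is a linear multi-index loss, with $a=b/\sqrt p$ in the first case and $a=e_j$ in the second.

Draw $\mu_1,\dots,\mu_k$ independently and uniformly from $[-1,1]^p$, and arrange them in a matrix $\mu$ shaped like $Z$. Give each index $j$ probability $\nu=\frac{\sqrt p}{12n\epsilon}$. The hypothesis on $n\epsilon$ ensures that $k\nu\le1$, and the remaining mass is on the null record. Given $j$, the vector $b$ has independent coordinates and mean $\mu_j$. The excess risk of $\hat Z$ is
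\[
\frac\nu{\sqrt p}\big(\|\mu\|-\ip\mu{\hat Z}\big).
\]
By the Cauchy--Schwarz inequality, $\E\|\mu\|\ge\E\sum_{j,t}|\mu_{jt}|/\sqrt d=\sqrt d/2$.

If the $i$th record is $(j,b)$, put $A_i=\ip{\hat Z_j}{b-\mu_j}$. If it is null, put $A_i=0$. Differentiating the likelihood gives
\[
\sum_i\E[A_i\mid\mu]=\sum_{j,t}(1-\mu_{jt}^2)\frac\partial{\partial\mu_{jt}}\E[\hat Z_{jt}\mid\mu].
\]
Integration by parts in each $\mu_{jt}$ then yields $\sum_i\E A_i=2\E\ip\mu{\hat Z}$.

Define $A'_i$ in the same way, but with the output $\hat Z'$ computed after resampling record $i$. Given $\mu$, this output is independent of the original record. Hence $\E A'_i=0$ and $\E|A'_i|\le\nu\sum_j\E\|\hat Z'_j\|\le\nu\sqrt k$. Both $A_i$ and $A'_i$ are bounded by $2\sqrt p$ in absolute value, and both vanish if the record is null. Condition on the two datasets and apply DP to the positive and negative parts. This gives
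\[
\E A_i\le(e^\epsilon-1)\E|A'_i|+4\delta\sqrt p\,k\nu\le6\epsilon\nu\sqrt k,
\]
where we used $\delta\le\epsilon/\sqrt{kp}$. Therefore $\E\ip\mu{\hat Z}\le3n\epsilon\nu\sqrt k=\sqrt d/4$. The expected excess risk is at least
\[
\frac\nu{\sqrt p}\cdot\frac{\sqrt d}4=\frac{\sqrt d}{48n\epsilon},
\]
which completes the proof. \qed

\end{document}
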